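\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Vis}{\operatorname{Vis}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Problem}

\begin{document}

\title{Continuous Profit Maximization without Non-negativity: A Query Dichotomy for Unconstrained Dr-submodular Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous profit maximization asks for investments in $d$ marketing actions that maximize influence spread minus cost. It is a case of unconstrained dr-submodular maximization (UDSM) on an integer box $[\vec 0,\vec b]$, with an objective that can be negative. Algorithms are therefore judged by bounds that involve several reference points instead of a ratio. We determine which of these bounds are attainable with a value oracle, in expectation and up to an additive error relative to the magnitude of the functions. We allow any continuous bound on the values of a fixed number of dr-submodular functions at a fixed number of reference points, and any objective that is linear in these functions. This covers maximization, minimization, differences and allocation. Either the bound fails on a finite-dimensional balanced model, and then some constant error requires $2^{\Omega(d)}$ queries, or polynomially many queries suffice. One algorithm, with unrestricted computation, attains all bounds of the second type. For Lipschitz bounds, its query count is polynomial in $d$, $\log\|\vec b\|_\infty$ and the inverse error. For UDSM and bounds that are non-decreasing in the values of the non-linear functions, an explicit generalization of iterative pruning does the same with $O(d)$ queries in $O(1)$ rounds, for each fixed error. Finally, for a monotone benefit and a linear cost, we find in closed form the best bound in terms of a solution's profit, its cost, and the profit of full investment.
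\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} company that advertises in an online social network pays to reach some users and relies on them to reach others. Kempe \textit{et al.} \cite{kkt} modeled this by influence maximization (IM), and also allowed general marketing strategies, in which a vector of investments turns each user into a seed with some probability. Subtracting the expense from the influence spread gives profit maximization (PM). The profit still has diminishing returns, but it is neither monotone nor non-negative.

Guo and Wu \cite{gw} studied continuous profit maximization under general marketing strategies (CPM-MS) as a case of unconstrained dr-submodular maximization (UDSM) on a box $[\vec 0,\vec b]$. Double greedy \cite{bfns} returns a vector $\vec x^\circ$ with
\begin{equation}\label{eq:dg}
\E[f(\vec x^\circ)]\geq \tfrac12 f(\vec x)+\tfrac14\big(f(\vec 0)+f(\vec b)\big)\quad\text{for all }\vec x .
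\end{equation}
Full investment usually loses money, so they shrink the box by iterative pruning and obtain the ratio $1/2$ when the values at the new corners have a non-negative sum. This condition fails in some of their own experiments, and they single out UDSM without non-negativity as the underlying problem. Other work offers different substitutes for a ratio, each with its own algorithm \cite{hfwk,jin,bf22,qi}. Which inequalities of the type (\ref{eq:dg}) can be achieved at all, and does each need a new algorithm?

In this paper, we answer both questions in the value oracle model. Functions are scaled into $[-1,1]$, errors are additive, and bounds hold in expectation. A \emph{guarantee} is any continuous function of the values that a fixed number of dr-submodular functions take at a fixed number of reference points. It is \emph{admissible} if it holds on all balanced models, which are smooth functions whose gradients on a diagonal do not reveal the reference points. We prove three results.
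\begin{enumerate}
\item \emph{Dichotomy (Theorems \ref{thm:lower} and \ref{thm:upper}).} Consider any objective that is linear in the given functions. An inadmissible guarantee needs $2^{\Omega(d)}$ queries for some constant error. One algorithm attains all admissible guarantees, and for Lipschitz ones it reaches error $\varepsilon$ with $\poly(d,\log\|\vec b\|_\infty,1/\varepsilon)$ queries. This bounds queries, not computation.
\item \emph{Linear cost (Theorem \ref{thm:fast}).} For UDSM, consider guarantees that are non-decreasing in the values of the non-linear functions, as (\ref{eq:dg}) is. An explicit algorithm, lattice-based iterative refinement, attains all admissible ones with $O(d)$ queries in $O(1)$ adaptive rounds, for each fixed error. Thus subexponentially many queries achieve no more than linearly many.
\item \emph{The optimal profit bound (Theorem \ref{thm:profit}).} Let $f=\mu-c$ with a monotone benefit $\mu$ and a linear cost $c$. Suppose that some vector has profit $P>0$, has cost $C>0$, and earns $\Delta>0$ more than $\vec b$. With $K=\min\{C,\Delta\}$, the best attainable profit in terms of these numbers is
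\begin{equation}\label{eq:Pi}
\Pi(P,C,\Delta)=P-\Delta+\Delta\,(1+P/K)^{-K/\Delta},
\end{equation}
up to an error $\varepsilon\max\{\mu(\vec b),c(\vec b)\}$.
\end{enumerate}
The idea behind the dichotomy is that an algorithm can keep querying for as long as some query is informative about the reference points. After polynomially many queries none is. The average of the instances that remain possible is then itself an almost balanced model.

\textbf{Organization:} Sec. II reviews earlier work, and Sec. III defines the problem. Sec. IV introduces balanced models and proves the lower bound. Sec. V completes the dichotomy, and Sec. VI develops iterative refinement. Sec. VII returns to CPM-MS, and Sec. VIII concludes.

\section{Related Work}
\textbf{Influence Maximization:} Kempe \textit{et al.} \cite{kkt} proved that influence spread is submodular in triggering models. Borgs \textit{et al.} \cite{borgs} introduced reverse influence sampling, and Chen \textit{et al.} \cite{cwy} carried it over to lattices.

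\textbf{Profit Maximization:} Tang \textit{et al.} \cite{tty} combined pruning with double greedy, and Guo and Wu \cite{gw} developed the lattice version. Jin \textit{et al.} \cite{jin} obtained profit $P-C\ln(1+P/C)$, which is optimal in terms of $P$ and $C$ alone; see also \cite{pass}. Bounds of the form $\alpha\mu(\vec x)-\beta c(\vec x)$ appear in \cite{svw,hfwk} for monotone $\mu$ and in \cite{bf22,qi} for non-monotone $\mu$. Chen and Kuhnle \cite{ck} handle negative values through curvature. The weighted analysis of double greedy \cite{qi,bf24} gives $P^2/(P+\Delta)$.

\textbf{(Dr-)submodular Maximization:} For non-negative functions the optimal ratio is $1/2$ \cite{fmv,bfns}. It can be approached on lattices \cite{sy,en16} and in few rounds \cite{cfk,en26}. Vondr\'ak \cite{von} showed that symmetry gaps imply query lower bounds. The closest work is by Chen, Gao, Lin, Sun and Zhang \cite{cglsz}. They characterize the optimal ratio for a non-negative function under down-closed constraints by first-order balanced tests, and reach it in polynomial time for each fixed accuracy through LP duality. The balance condition, for one function and one reference point, is theirs, and Sec. IV adapts their smoothing and that of \cite{von}. We do not treat constraints. What is new here is a converse for all continuous guarantees and all linear objectives, its polynomial dependence on the accuracy, the linear-cost universal algorithm, and formula (\ref{eq:Pi}). The statement is in the spirit of Raghavendra's theorem for constraint satisfaction \cite{rag}. Our potential arguments are related to rounding by conditioning \cite{brs}, weak regularity \cite{ttv} and multicalibration \cite{hkrr}.

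\section{Problem Formulation}
This section recalls CPM-MS and places it in a general family of problems.

\subsection{Influence Model}
Let $\vec b$ be a vector of $d$ positive integers, and let $[\vec 0,\vec b]$ be the set of integer vectors between $\vec 0$ and $\vec b$. A function $\mu$ on this box is \emph{dr-submodular} if $\mu(\vec x+\vec e_i)-\mu(\vec x)$ is non-increasing in $\vec x$ for every $i$.

In CPM-MS, each of $n$ users independently becomes a seed with probability $h_u(\vec x)$, where $h_u$ is non-decreasing and dr-submodular. Influence then spreads under a triggering model. The expected number $\mu(\vec x)$ of active users is non-decreasing and dr-submodular \cite[Lemma 1]{gw}. The profit is $f=\mu-c$, where $c(\vec x)=\sum_i c_i\vec x(i)$ and $c_i\geq0$.

\subsection{Instances and Records}
Fix integers $r\geq2$ and $s\geq1$. For each $q\in[s]$, fix one of four \emph{kinds}: signed (no restriction), non-negative, monotone (non-negative and non-decreasing), or linear (monotone and affine).

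\begin{defn}[Instance]
An instance $I$ consists of dr-submodular functions $\mu_1,\dots,\mu_s:[\vec 0,\vec b]\to[-1,1]$ of the prescribed kinds. A query returns their values at one vector.
\end{defn}

\begin{defn}[Record]
A split $\vec z$ is a tuple of $r$ non-negative integer vectors with $\vec z_1+\dots+\vec z_r=\vec b$. Put $\vec z_J=\sum_{t\in J}\vec z_t$. The record of the split is
\[
\Rec(I,\vec z)=\big(\mu_q(\vec z_J)\big)_{q\in[s],\,J\subseteq[r]}\in[-1,1]^{s2^r}.
\]
\end{defn}

For $r=2$, a record lists the values at $\vec 0$, $\vec x$, $\vec b-\vec x$ and $\vec b$. With $r=2^l$, any $l$ vectors and their meets and joins occur among the $\vec z_J$ of one split. Distances between records are in the maximum norm.

\subsection{Problem Definition}
An \emph{objective} is a linear function $\Psi$ of the record, scaled so that the absolute values of its coefficients sum to at most $1$. A \emph{guarantee} is a continuous function $\Phi:[-1,1]^{s2^r}\to\mathbb R$. We denote its modulus of continuity by $\omega$.

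\begin{pro}\label{pro}
Given an instance $I$, find a random split $\vec z^\circ$ such that, for every split $\vec z$,
\[
\E\big[\Psi(\Rec(I,\vec z^\circ))\big]\geq\Phi(\Rec(I,\vec z))-\varepsilon .
\]
An algorithm that does so on all instances attains $\Phi$ with error $\varepsilon$.
\end{pro}

UDSM is the case $\Psi=\mu_1(\vec z_1)$, and (\ref{eq:dg}) is one of its guarantees. Up to scaling, $\Psi=\mu_1(\vec z_1)-\mu_2(\vec z_1)$ is profit with a linear or a submodular cost, $\Psi=-\mu_1(\vec z_1)$ is minimization, and $\Psi=\sum_t\mu_t(\vec z_t)$ is the allocation of a budget among products. From now on $r$, $s$, the kinds and $\Psi$ are fixed, and implicit constants may depend on them.

For a submodular set function $\mu$ on $U$, write $m_u(S)=\mu(S\cup\{u\})-\mu(S\setminus\{u\})$. The notation $S\sim\vec x$ means that $S$ contains each $u$ independently with probability $x_u$. The multilinear extension $F(\vec x)=\E_{S\sim\vec x}[\mu(S)]$ has the kind of $\mu$, non-positive second partial derivatives, and $\partial_uF(\vec x)=\E_{S\sim \vec x}[m_u(S)]$. The kind and the sign of the second derivatives are preserved by averaging, and by composition with affine maps that have non-negative coefficients.

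\section{Properties of Guarantees}
This section defines admissibility and shows that it is necessary.

\subsection{Balanced Models}
\begin{defn}[Model]
A model $\mathcal G$ consists of an integer $k\geq1$, positive densities $\rho_{jt}$ for $j\in[k]$ and $t\in[r]$ with $\sum_t\rho_{jt}=1$, and $C^2$ functions $G_1,\dots,G_s:[0,1]^{k\times r}\to[-1,1]$ of the prescribed kinds whose second partial derivatives are all non-positive.
\end{defn}

One should picture $k$ public classes of elements. A hidden fraction $\rho_{jt}$ of class $j$ belongs to part $t$, and the variable $a_{jt}$ is the proportion of that fraction which is selected. For $\vec a\in[0,1]^{k\times r}$ and $\vec y\in[0,1]^k$, put
\[
\bar a_j=\sum\nolimits_t\rho_{jt}a_{jt},\qquad \hat y_{jt}=y_j,\qquad g_q(\vec y)=G_q(\hat{\vec y}).
\]
The points $\hat{\vec y}$ form the \emph{diagonal}. The \emph{defects} of $G_q$ are
\begin{equation}\label{eq:defect}
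e^q_{jt}(\vec y)=\partial_{jt}G_q(\hat{\vec y})-\rho_{jt}\,\partial_jg_q(\vec y).
\end{equation}
By the chain rule, $\sum_te^q_{jt}=0$. A function of $\bar{\vec a}$ alone has zero defects. The model is \emph{balanced} if all its defects vanish.

Let $\vec 1_J$ have entry $1$ at $(j,t)$ if $t\in J$, and $0$ otherwise. Let $\Sigma_r$ be the probability simplex in $\mathbb R^r$. For $Y\in\Sigma_r^k$, let $Y_J$ be the vector with entries $\sum_{t\in J}Y_{jt}$. The record and the \emph{visible value} of a model are
\begin{align*}
\Rec(\mathcal G)&=\big(G_q(\vec 1_J)\big)_{q,J},\\
\Vis(\mathcal G)&=\max_{Y\in\Sigma_r^k}\Psi\Big(\big(g_q(Y_J)\big)_{q,J}\Big).
\end{align*}

\begin{defn}[Admissibility]
A guarantee $\Phi$ is admissible if $\Vis(\mathcal G)\geq\Phi(\Rec(\mathcal G))$ for every balanced model $\mathcal G$.
\end{defn}

For example, take UDSM with $k=1$, densities $(1/2,1/2)$ and $G=a_1+a_2-2a_1a_2$. This model is balanced, $G(1,0)=1$, and the visible value is $1/2$. Hence no ratio above $1/2$ is admissible.

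Two models with the same densities are \emph{$\delta$-close} if their functions differ by at most $\delta$ everywhere. Their records and visible values then differ by at most $\delta$.

\subsection{Repairing a Model}
Let $\rho_0>0$ be a lower bound on the densities, and define
\[
Q(\vec a)=1+4p-p^2,\qquad p=\frac1k\sum\nolimits_j\bar a_j .
\]
This function has zero defects and values in $[1,4]$. Its first derivatives are at least $2\rho_0/k$, and its second derivatives are at most $-2\rho_0^2/k^2$. Suppose that the values, first derivatives or second derivatives of a function violate their required signs by at most $\zeta$. Adding $(\zeta k^2/\rho_0^2)Q$ then restores the signs and leaves the defects unchanged.

\begin{lem}\label{lem:repair}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\delta\in(0,1)$ and $\Lambda\geq1$. Suppose that a model has densities at least $\rho_0$, satisfies $\|\nabla G_q\|_1\leq\Lambda$ everywhere, and has all defects bounded in absolute value by
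\begin{equation}\label{eq:eta}
\eta=\frac{c_0\,\delta^3\rho_0^2}{r\,k^3\Lambda^2}.
\end{equation}
Then it is $\delta$-close to a balanced model.
\end{lem}
\begin{proof}
We treat each $G=G_q$ separately. If its kind is linear, replace it by $g(\bar{\vec a})$. The change is $|\sum_{j,t}e_{jt}a_{jt}|\leq kr\eta\leq\delta$.

Otherwise, let $\sigma=\delta/(2\Lambda)$. Let $\vec\xi\in[0,1]^k$ have independent entries with density $\varrho(x)=140x^3(1-x)^3$. Extended by zero, $\varrho$ is $C^2$ on $\mathbb R$. The function
\[
H(\vec a)=\E\big[G((1-\sigma)\vec a+\sigma\hat{\vec\xi})\big]
\]
has the required signs and is within $\sigma\Lambda=\delta/2$ of $G$. Its defects are
\[
e'_{jt}(\vec y)=(1-\sigma)\!\int\! e_{jt}(\vec x)\prod_{l=1}^k\frac1\sigma\varrho\Big(\frac{x_l-(1-\sigma)y_l}{\sigma}\Big)d\vec x .
\]
Differentiating the kernel shows that $e'_{jt}$ is $C^2$, and that it and its partial derivatives of order at most two are $O(\eta/\sigma^2)$, with an absolute constant.

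Put $D(\vec a)=\sum_{j,t}e'_{jt}(\bar{\vec a})a_{jt}$. Since $\sum_te'_{jt}=0$ identically, we have $D(\hat{\vec y})=0$ and $\partial_{jt}D(\hat{\vec y})=e'_{jt}(\vec y)$. Thus $H-D$ has zero defects. The function $D$ and its partial derivatives of order at most two are bounded by some $\zeta=O(kr\eta/\sigma^2)$. With $\gamma=\zeta k^2/\rho_0^2$, the function
\[
(H-D+\gamma Q)/(1+5\gamma)
\]
has zero defects, the required signs, and values in $[-1,1]$. It is within $10\gamma$ of $H$. By (\ref{eq:eta}), $10\gamma\leq\delta/2$ when $c_0$ is small enough.
\end{proof}

Let $\nu(\vec a)$ be the Euclidean norm of $(a_{jt}-\bar a_j)_{j,t}$.

\begin{lem}\label{lem:flat}
For every balanced model and every $\delta>0$, there are $\nu_0>0$ and a $\delta$-close model such that $G'_q(\vec a)=g'_q(\bar{\vec a})$ for all $q$ whenever $\nu(\vec a)\leq\nu_0$.
\end{lem}
\begin{proof}
Constants in this proof may depend on the model. Functions of the linear kind already have the property. For any other $G=G_q$, let $D(\vec a)=G(\vec a)-g(\bar{\vec a})$. By balance, $D$ and $\nabla D$ vanish on the diagonal. Hence $D=O(\nu^2)$ and $\nabla D=O(\nu)$.

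Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $L\geq1$, let $\chi_L=\chi(L^{-1}\ln\nu)$, with value $0$ where $\nu=0$. Then $\nabla\chi_L=O(1/(L\nu))$ and $\nabla^2\chi_L=O(1/(L\nu^2))$. Consider
\[
G_L=g(\bar{\vec a})+\chi_LD=(1-\chi_L)\,g(\bar{\vec a})+\chi_L\,G .
\]
It equals $g(\bar{\vec a})$ where $\nu\leq e^{-2L}$, and it is within $O(e^{-2L})$ of $G$. Its gradient and Hessian are the same convex combinations of those of $g(\bar{\vec a})$ and $G$, plus terms that contain a derivative of $\chi_L$. By the bounds above, these terms are $O(1/L)$. Add $O(1/L)\cdot Q$ to restore the signs, rescale into $[-1,1]$, and take $L$ large.
\end{proof}

\subsection{Query Lower Bound}
\begin{lem}\label{lem:hide}
Let $\mathcal G$ be balanced and $\varepsilon>0$. There is $\gamma>0$ such that, for all large $d$ and every randomized algorithm making at most $e^{\gamma d}$ queries, some instance on $\{0,1\}^d$ has these properties:
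\begin{enumerate}
\item some split has record within $\varepsilon$ of $\Rec(\mathcal G)$;
\item the expected objective value of the algorithm is at most $\Vis(\mathcal G)+\varepsilon$;
\item for each $\vec x$ there is $\vec a$ with $|\mu_q(\vec x)-G_q(\vec a)|\leq\varepsilon$ for all $q$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:flat} with $\delta=\varepsilon/4$. Choose $\theta\in(0,1)$ so close to $1$ that moving every coordinate by at most $2(1-\theta)$ changes each $G'_q$ by at most $\varepsilon/4$. Take disjoint blocks $U_1,\dots,U_k\subseteq[d]$ of size $m=\lfloor d/k\rfloor$; the other elements will have no effect. Independently give each element of $U_j$ the label $t$ with probability $\rho_{jt}$. Let $U_{jt}$ be the resulting sets, and put
\[
a_{jt}(S)=\theta\,|S\cap U_{jt}|/(\rho_{jt}m).
\]
Then $\bar a_j(S)=\theta|S\cap U_j|/m$ does not depend on the labels, and it equals $\E[a_{jt}(S)]$. Call $S$ \emph{typical} if $\nu(\vec a(S))\leq\min\{\nu_0,1-\theta\}$. By Hoeffding's inequality, there is $\gamma>0$ such that, for large $d$, each fixed set is atypical with probability at most $e^{-2\gamma d}$.

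Suppose that $[d]$ is typical. Then $a_{jt}([d])\in[2\theta-1,1]$, so every $\vec a(S)$ lies in the cube and $\mu_q(S)=G'_q(\vec a(S))$ defines an instance. It satisfies 3), and the split by labels satisfies 1).

Now fix the random bits of the algorithm and run it on the instance $\mu^0_q(S)=g'_q(\bar{\vec a}(S))$, which is independent of the labels. Its output has record $(g'_q(\theta Y_J))_{q,J}$ for some $Y\in\Sigma_r^k$, and so has value at most $\Vis(\mathcal G)+\varepsilon/2$. With probability at least $1-(e^{\gamma d}+2^r)e^{-2\gamma d}$, all its queries and all unions of its output parts, including $[d]$, are typical. In that event its run and its value on $(\mu_q)$ are the same as on $(\mu^0_q)$. Averaging over the random bits and over the labelings for which $[d]$ is typical gives a labeling that also satisfies 2).
\end{proof}

\begin{thm}\label{thm:lower}
If $\Phi$ is not admissible, there is $\varepsilon>0$ such that attaining $\Phi$ with error $\varepsilon$ requires $2^{\Omega(d)}$ queries, even for $\vec b=\vec 1$.
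\end{thm}
\begin{proof}
Choose a balanced model and $\varepsilon>0$ with $\Phi(\Rec(\mathcal G))-\Vis(\mathcal G)>2\varepsilon+\omega(\varepsilon)$, and apply Lemma \ref{lem:hide}.
\end{proof}

\section{Algorithm Design}
We now show that admissibility is sufficient. Only queries are counted in this section.

\subsection{From Lattices to Sets}
The next lemma is a version for $r$ parts of the reduction in \cite{en16}.

\begin{lem}\label{lem:sets}
One can write $\vec b=\sum_{u\in U}\vec v_u$, with non-negative integer vectors $\vec v_u$ and $N=|U|\leq d(1+r\ln\|\vec b\|_\infty)$, so that every split arises from a partition of $U$ into $r$ parts. Each function $S\mapsto\mu_q(\sum_{u\in S}\vec v_u)$ is submodular and has the kind of $\mu_q$.
\end{lem}
\begin{proof}
In coordinate $i$, start from $m=\vec b(i)$ and repeatedly cut a piece $\lceil m/r\rceil\vec e_i$ from the remainder $m$. Each cut leaves at most $(1-1/r)m$, so there are at most $1+r\ln\vec b(i)$ pieces. If $m$ is a sum of $r$ non-negative integers, the largest is at least $\lceil m/r\rceil$. Assign the piece to it and continue by induction. The last claim follows by adding a piece one unit at a time.
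\end{proof}

Thus we may work with set functions on $U$ and with partitions $Z=(Z_1,\dots,Z_r)$. Let $Z_J=\bigcup_{t\in J}Z_t$, and let $o_{ut}$ be the indicator of $u\in Z_t$.

\subsection{Posterior Search}
Fix $\delta\in(0,1)$. For $\vec v\in[-1,1]^{s2^r}$, let $\mathcal X_{\vec v}$ be the set of pairs $(I,Z)$ on $U$ whose record is within $\delta$ of $\vec v$. Let $\Val(\vec v)$ be the infimum of $\Vis(\mathcal G)$ over the balanced models whose record is within $3\delta$ of $\vec v$.

Define $\eta$ by (\ref{eq:eta}) with $k=N$, $\Lambda=2N$ and $\rho_0=\delta/(2rN)$. Then $\eta=\Theta(\delta^5/N^7)$. Set $T=\lceil16N/(\eta^2\delta)\rceil$. We first suppose that $(I,Z)$ is drawn from a known prior. The algorithm sees $I$ through queries and never sees $Z$. It is shown in Algorithm \ref{alg:post}.

\begin{algorithm}[!t]
\caption{PosteriorSearch}\label{alg:post}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
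\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE a finitely supported prior $\mathcal P$ on $\mathcal X_{\vec v}$, an oracle for $I$
\ENSURE a partition of $U$
\WHILE {fewer than $T$ queries have been made, and $|\Cov_{\mathcal P}(o_{ut},\mu_q(S))|>\eta/2$ for some $u,t,q,S$}
\STATE Query $S$, and let $A$ be $\mu_q(S)$ rounded toward $0$ to a multiple of $\eta/4$
\STATE Condition $\mathcal P$ on the value of $A$
\ENDWHILE
\RETURN a partition $Z^\circ$ maximizing $\E_{\mathcal P}[\Psi(\Rec(I,Z^\circ))]$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:stop}
Algorithm \ref{alg:post} makes $T$ queries with probability at most $\delta$.
\end{lem}
\begin{proof}
Let $\pi_{ut}=\E_{\mathcal P}[o_{ut}]$. As queries are made, $\vec\pi$ is a martingale with $0\leq\|\vec\pi\|_2^2\leq N$. For the indices chosen in line 1, we have $|\Cov(o_{ut},A)|\geq\eta/4$. The new value $\pi'_{ut}=\E[o_{ut}\mid A]$ has the same covariance with $A$, and $|A|\leq1$. By Cauchy--Schwarz, its variance is at least $\eta^2/16$. Hence each query raises $\|\vec\pi\|_2^2$ by at least $\eta^2/16$ in conditional expectation. The expected number of queries is at most $16N/\eta^2$, and Markov's inequality applies.
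\end{proof}

\begin{lem}\label{lem:leaf}
Let $\mathcal P$ be a finitely supported distribution on $\mathcal X_{\vec v}$ with $|\Cov_{\mathcal P}(o_{ut},\mu_q(S))|\leq\eta/2$ for all $u,t,q,S$. Then some partition $Z^\circ$ satisfies $\E_{\mathcal P}[\Psi(\Rec(I,Z^\circ))]\geq\Val(\vec v)-\delta$.
\end{lem}
\begin{proof}
We build a model with one class for each $u\in U$. Let $F_q$ be the multilinear extension of the random function $\mu_q$. Put $\sigma=\delta/(2N)$ and
\begin{gather*}
\tilde o_{ut}=(1-\sigma)o_{ut}+\sigma/r,\qquad \rho_{ut}=\E_{\mathcal P}[\tilde o_{ut}]\geq\rho_0,\\
x_u(\vec a)=\sum\nolimits_t\tilde o_{ut}a_{ut},\qquad G_q(\vec a)=\E_{\mathcal P}\big[F_q(\vec x(\vec a))\big].
\end{gather*}
This defines a model $\mathcal G$. Since $|\partial_uF_q|\leq2$, we have $\|\nabla G_q\|_1\leq2N$. The point $\vec x(\vec 1_J)$ is within $\sigma$ of the indicator of $Z_J$ in every coordinate. Therefore $\Rec(\mathcal G)$ is within $2N\sigma+\delta=2\delta$ of $\vec v$.

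On the diagonal, $\vec x(\hat{\vec y})=\vec y$ whatever $Z$ is. Hence $g_q=\E_{\mathcal P}[F_q]$, and the defects are covariances:
\begin{align*}
e^q_{ut}(\vec y)&=\E_{\mathcal P}[\tilde o_{ut}\,\partial_uF_q(\vec y)]-\E_{\mathcal P}[\tilde o_{ut}]\,\E_{\mathcal P}[\partial_uF_q(\vec y)]\\
&=(1-\sigma)\Cov_{\mathcal P}\big(o_{ut},\partial_uF_q(\vec y)\big).
\end{align*}
Here $\partial_uF_q(\vec y)$ is a difference of two convex combinations of values $\mu_q(S)$, with coefficients that depend only on $u$ and $\vec y$. Thus $|e^q_{ut}|\leq\eta$. By Lemma \ref{lem:repair}, $\mathcal G$ is $\delta$-close to a balanced model, whose record is within $3\delta$ of $\vec v$. It follows that $\Vis(\mathcal G)\geq\Val(\vec v)-\delta$.

Let $Y$ attain $\Vis(\mathcal G)$, and independently put each $u$ in part $t$ with probability $Y_{ut}$. The expected record of this partition, over both the rounding and $\mathcal P$, is $(g_q(Y_J))_{q,J}$. As $\Psi$ is linear, some outcome $Z^\circ$ has expected objective value at least $\Vis(\mathcal G)$ under $\mathcal P$.
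\end{proof}

\begin{thm}\label{thm:upper}
For every $\delta\in(0,1)$, one randomized algorithm attains every admissible guarantee with error $3\delta+\omega(4\delta)$. It makes $O(N^{15}\delta^{-11-s2^r})$ queries, where $N\leq d(1+r\ln\|\vec b\|_\infty)$. Its computation is unrestricted.
\end{thm}
\begin{proof}
Fix $\vec v$ with $\mathcal X_{\vec v}\neq\emptyset$. Objective values lie in $[-1,1]$. By Lemmas \ref{lem:stop} and \ref{lem:leaf}, Algorithm \ref{alg:post} has expected value at least $\Val(\vec v)-3\delta$ under its prior.

We remove the prior by the minimax principle \cite{yao}. There are finitely many decision trees of depth at most $T$ that read rounded answers and output a partition. Associate with each pair in $\mathcal X_{\vec v}$ the vector of the values obtained by these trees. We have shown that the convex hull of these vectors misses the open set where all coordinates are below $\Val(\vec v)-3\delta$. A separating hyperplane has a non-negative normal vector. After normalization, this vector is a distribution over trees with expected value at least $\Val(\vec v)-3\delta$ on every pair in $\mathcal X_{\vec v}$.

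Take a $\delta$-net of $[-1,1]^{s2^r}$ with $O(\delta^{-s2^r})$ points. For each of its points $\vec v$ with $\mathcal X_{\vec v}\ne\emptyset$, run the corresponding random tree. Evaluate each output with $2^r$ queries, and return the best one.

Given $I$ and a split $\vec z$, some $\vec v$ in the net is within $\delta$ of $\Rec(I,\vec z)$. Every model in the definition of $\Val(\vec v)$ has record within $4\delta$ of $\Rec(I,\vec z)$. If $\Phi$ is admissible, then $\Val(\vec v)\geq\Phi(\Rec(I,\vec z))-\omega(4\delta)$, as required.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} give the dichotomy. In particular, suppose that a Lipschitz guarantee can be attained with $2^{o(d)}$ queries on set functions, for each constant error. Then it can be attained on all integer boxes with inverse-polynomial error and polynomially many queries.

\section{Speedup by Iterative Refinement}
In this section the output is one vector, so $\Psi=f(\vec z_1)$ with $f=\sum_q\lambda_q\mu_q$. A guarantee is \emph{increasing} if it is non-decreasing in every entry $\mu_q(\vec z_J)$ for which the kind of $\mu_q$ is not linear.

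The iterative pruning of \cite{tty,gw} gives each unit of investment one of three colors: accepted, rejected or undecided. It reads marginal gains at two points that are constant on colors, and recolors a unit when this is safe. Our algorithm uses more colors and more points, and follows every recoloring from a fixed menu. We show that one branch reaches an almost balanced model.

\subsection{Sampling Techniques}
Let $U$ now contain $\vec b(i)$ units for each action $i$, and regard each $\mu_q$ as a submodular function on $U$. Let $1/\delta\geq6$ be an integer. For $\vec x\in[0,1]^U$, let $\mathcal D(\vec x)$ be the following distribution: draw $\xi$ uniformly from $[\delta,2\delta]$, and then draw $S\sim\xi\vec 1+(1-3\delta)\vec x$. All inclusion probabilities lie in $[\delta,1-\delta]$. Define
\[
\tilde F_q(\vec x)=\E_\xi\big[F_q(\xi\vec 1+(1-3\delta)\vec x)\big]=\E_{S\sim\mathcal D(\vec x)}[\mu_q(S)].
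\]

\begin{lem}\label{lem:smooth}
Let $\mu:2^U\to[-1,1]$ be submodular.
\begin{enumerate}
\item If $\vec x$ is within $\delta$ of the indicator of a set $X$ in every coordinate, then $\tilde F(\vec x)\geq\mu(X)-12\delta$.
\item There are $w_u\geq0$ with $\sum_uw_u\leq8/\delta$ such that $\E_{S\sim\vec p}[m_u(S)^2]\leq w_u^2$ for all $\vec p\in[\delta,1-\delta]^U$.
\item $\|\nabla\tilde F\|_1\leq8/\delta$ and $\sum_{u,v}|\partial_{uv}\tilde F|\leq16/\delta^2$ everywhere.
\end{enumerate}
\end{lem}
\begin{proof}
1) The multilinear extension dominates the Lov\'asz extension \cite{von}. That is, $F(\vec p)\geq\E[\mu(\{u:p_u>\lambda\})]$ for $\lambda$ uniform in $[0,1]$. The point $\vec p=\xi\vec 1+(1-3\delta)\vec x$ is within $3\delta$ of the indicator of $X$. Hence the threshold set equals $X$ with probability at least $1-6\delta$.

2) We use the two-copy argument of \cite[Lemma 6.2]{en26}. Let $X\sim(\delta/2)\vec 1$ and $Y\sim(1-\delta/2)\vec 1$, and set $w_u=\E[m_u(X)^+]+\E[m_u(Y)^-]$. We can couple $S\sim\vec p$ to contain two independent copies $X,X'$. As $m_u$ is non-increasing,
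\[
\E[(m_u(S)^+)^2]\leq\E[m_u(X)^+m_u(X')^+]=\E[m_u(X)^+]^2 .
\]
Coupling $S$ to lie inside two independent copies of $Y$ bounds the negative part in the same way. Next, $m_u(X)$ is independent of the event $u\in X$, so
\[
\frac\delta2\sum\nolimits_u\E[m_u(X)^+]=\E\sum\nolimits_{u\in X}m_u(X)^+\leq2 .
\]
Indeed, the last sum is at most $\mu(X)-\mu(X\setminus X_+)$, where $X_+$ consists of the $u\in X$ with $m_u(X)>0$. Symmetrically, $\sum_{u\notin Y}m_u(Y)^-\leq2$. Thus $\sum_uw_u\leq8/\delta$.

3) By 2), $\|\nabla F\|_1\leq8/\delta$ on $[\delta,1-\delta]^U$, which gives the first bound. Let $\psi(\xi)=F(\xi\vec 1+(1-3\delta)\vec x)$. All second derivatives of $F$ are non-positive, so the sum of their absolute values is $-\psi''(\xi)$. Its average over $\xi$ is $(\psi'(\delta)-\psi'(2\delta))/\delta\leq16/\delta^2$.
\end{proof}

We estimate $\partial_u\tilde F_q(\vec x)$ by averaging $(1-3\delta)m_u(S)$ over $m$ samples from $\mathcal D(\vec x)$. We estimate $\nabla F_q(\delta\vec 1)$ and $\nabla F_q((1-\delta)\vec 1)$ similarly. By part 2), each estimated gradient has expected $\ell_1$ error at most $8/(\delta\sqrt m)$. This bound does not need independence between units. All points used below are constant on the units of each action, so these units share one estimate. A gradient therefore costs $O(dm)$ queries and binomial draws, whatever $\vec b$ is.

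\subsection{Lattice-based Iterative Refinement}
The \emph{colors} are the vectors $\vec\rho_1,\dots,\vec\rho_k\in\Sigma_r$ whose entries are positive multiples of $\delta/r$. There are $k\leq(r/\delta)^r$ of them. A \emph{forecast} $\vec\pi$ assigns a vector $\vec\pi_u\in\Sigma_r$ to each unit. To color $u$, raise each entry of $(1-\delta)\vec\pi_u$ to the next strictly larger multiple of $\delta/r$, and add the missing mass to the first entry. The resulting color $j(u)$ satisfies
\begin{equation}\label{eq:color}
\rho_{j(u)t}\geq(1-\delta)\pi_{ut}\quad\text{for all }t.
\end{equation}
For $\vec y\in[0,1]^k$, let $\vec y[\vec\pi]$ have entry $y_{j(u)}$ at $u$.

Define $\eta$ by (\ref{eq:eta}) with this $k$, with $\rho_0=\delta/r$ and with $\Lambda=8/\delta$. Set
\[
W=9s/\delta,\qquad\alpha=\eta/(4W),\qquad T=\lfloor\alpha^{-2}\rfloor+1 .
\]
Let $\Gamma$ be the uniform grid in $[0,1]$ with $\lceil32/(\eta\delta^2)\rceil$ intervals. The method is shown in Algorithm \ref{alg:ref}, where $0/0=0$ and every draw uses fresh randomness. It does not depend on $\Phi$.

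\begin{algorithm}[!t]
\caption{Lattice-basedRefinement}\label{alg:ref}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE an oracle for $I$, the accuracy $\delta$
\ENSURE $\vec x^\circ\in[\vec 0,\vec b]$
\STATE Let $\hat w_u$ be the largest absolute value among the estimates of $\partial_uF_q(\delta\vec 1)$ and $\partial_uF_q((1-\delta)\vec 1)$, $q\in[s]$
\STATE Let $\mathcal L_0$ contain only the forecast with all entries $1/r$, and let $\mathcal L_1,\dots,\mathcal L_T$ be empty
\FOR {$l=1,\dots,T$}
\FORALL {$\vec\pi\in\mathcal L_{l-1}$, $\vec y\in\Gamma^k$, $q\in[s]$}
\STATE Let $\vec v$ be an estimate of $\nabla\tilde F_q(\vec y[\vec\pi])$, with $v_u$ clipped to $[-\hat w_u,\hat w_u]$
\FORALL {$j\in[k]$, $t\in[r]$, and both signs}
\STATE Copy $\vec\pi$. For each $u$ of color $j$, replace $\vec\pi_u$ in the copy by the Euclidean projection of $\vec\pi_u\pm\alpha(v_u/\hat w_u)\vec e_t$ onto $\Sigma_r$. Add the copy to $\mathcal L_l$
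\ENDFOR
\ENDFOR
\ENDFOR
\STATE Draw a set from $\mathcal D(\vec y[\vec\pi])$ for each $\vec\pi\in\bigcup_l\mathcal L_l$ and $\vec y\in\Gamma^k$
\RETURN the vector of the drawn set with the largest $f$
\end{algorithmic}
\end{algorithm}

The number of gradient estimates is $2^{\poly(1/\delta)}$. By Markov's inequality and a union bound, some $m=2^{\poly(1/\delta)}$ makes all their $\ell_1$ errors at most $\eta/(12s)$, with probability at least $1-\delta$. In this event we call the run \emph{accurate}.

For the analysis, fix a split $\vec z$, realize it by a partition $Z$ of the units, and let $o_{ut}$ indicate $u\in Z_t$. For a forecast $\vec\pi$, define
\begin{gather*}
x_u(\vec a)=\sum\nolimits_t\big[\rho_{j(u)t}+(1-\delta)(o_{ut}-\pi_{ut})\big]a_{j(u)t},\\
G_q(\vec a)=\tilde F_q(\vec x(\vec a)).
\end{gather*}
The coefficients in brackets sum to $1$, and by (\ref{eq:color}) they are at least $(1-\delta)o_{ut}$. So this is a model $\mathcal G_{\vec\pi}$, with the colors as densities and with $\|\nabla G_q\|_1\leq8/\delta$. Moreover $\vec x(\hat{\vec y})=\vec y[\vec\pi]$, and hence
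\begin{equation}\label{eq:test}
e^q_{jt}(\vec y)=(1-\delta)\sum_{u:\,j(u)=j}(o_{ut}-\pi_{ut})\,\partial_u\tilde F_q(\vec y[\vec\pi]).
\end{equation}

\begin{lem}\label{lem:regular}
In an accurate run, some $\vec\pi\in\bigcup_l\mathcal L_l$ has all defects of $\mathcal G_{\vec\pi}$ bounded in absolute value by $\eta$.
\end{lem}
\begin{proof}
Let $\bar w_u$ be the value that line 1 would give with exact derivatives. Gradients are non-increasing, so $|\partial_u\tilde F_q|\leq\bar w_u$ everywhere. We have $\sum_u|\hat w_u-\bar w_u|\leq\eta/6$, and therefore $\sum_u\hat w_u\leq W$. Clipping is non-expansive, and it moves a true gradient by at most $\eta/6$ in $\ell_1$. Thus each $\vec v$ in line 5 has $\ell_1$ error at most $\eta/4$.

Suppose that $\vec\pi\in\mathcal L_{l-1}$ has a defect of absolute value above $\eta$. By (\ref{eq:test}) and Lemma \ref{lem:smooth}, defects are $(16/\delta^2)$-Lipschitz in the maximum norm. Hence $|e^q_{jt}(\vec y)|>\eta/2$ for some $q,j,t$ and some $\vec y\in\Gamma^k$. For the corresponding $\vec v$ and one of the signs,
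\[
\pm\sum\nolimits_{u:\,j(u)=j}(o_{ut}-\pi_{ut})v_u\geq\eta/4 .
\]
Consider the potential $\sum_u\hat w_u\|\vec o_u-\vec\pi_u\|_2^2$. Projection onto $\Sigma_r$ does not increase the distance to $\vec o_u$, and $|v_u|\leq\hat w_u$. So the copy made for this choice in line 7 has a potential that is smaller by at least
\[
2\alpha\cdot\eta/4-\alpha^2W=\alpha^2W .
\]
The potential starts at no more than $W$ and is non-negative. Since $T\alpha^2>1$, this cannot happen $T$ times in succession.
\end{proof}

\begin{thm}\label{thm:fast}
Let $\Psi=f(\vec z_1)$. Algorithm \ref{alg:ref} attains every admissible increasing guarantee with error $4\delta+\omega(13\delta)$. It uses $d\cdot2^{\poly(1/\delta)}$ queries, random draws and arithmetic operations, in $\poly(1/\delta)$ adaptive rounds.
\end{thm}
\begin{proof}
The queries form $T+2$ rounds, and they were counted above. Consider an accurate run, and take $\vec\pi$ from Lemma \ref{lem:regular}. By Lemma \ref{lem:repair}, $\mathcal G_{\vec\pi}$ is $\delta$-close to a balanced model $\mathcal G'$.

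The point $\vec x(\vec 1_J)$ is within $\delta$ of the indicator of $Z_J$. Lemma \ref{lem:smooth} therefore gives $G'_q(\vec 1_J)\geq\mu_q(\vec z_J)-13\delta$. For the linear kind it also applies to $-\mu_q$, so the difference is at most $13\delta$ in both directions. Since $\Phi$ is admissible and increasing,
\[
\Vis(\mathcal G_{\vec\pi})+\delta\geq\Phi(\Rec(\mathcal G'))\geq\Phi(\Rec(I,\vec z))-\omega(13\delta).
\]
Now $\Vis(\mathcal G_{\vec\pi})=\max_{\vec y}\E_{S\sim\mathcal D(\vec y[\vec\pi])}[f(S)]$. Restricting $\vec y$ to $\Gamma^k$ loses at most $\delta$, because $\|\nabla\tilde F_q\|_1\leq8/\delta$. The output is at least as good as the set drawn for the best grid point. Inaccurate runs cost at most $2\delta$ in expectation.
\end{proof}

\begin{rem}
By Theorem \ref{thm:lower}, Algorithm \ref{alg:ref} inherits every increasing guarantee that can be attained with $2^{o(d)}$ queries for each constant error. The constant in its cost is very large, and we do not propose it as a practical method.
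\end{rem}

\section{Application to CPM-MS}
We now take $r=s=2$, a monotone benefit $\mu$, a linear cost $c$, and $f=\mu-c$. We omit the common factor $1/2$ in the objective and the guarantees. Finding an algorithm reduces to a calculation on the diagonal of a balanced model.

\subsection{Admissible Profit Guarantees}
Consider two families of triples $(A,\beta,\kappa)$:
\begin{gather}
\big(1-e^{-\tau},\ \ 1-(1+\theta\tau)e^{-\theta\tau},\ \ \tau e^{-\theta\tau}\big),\label{eq:fam1}\\
\big(2p-p^2,\ \ p^2,\ \ 2p(1-p)\big),\label{eq:fam2}
\end{gather}
where $\theta,p\in(0,1)$ and $\tau\geq0$. The second is the known weighted bound for double greedy \cite{qi,bf24}. The proof for the first modifies the path of measured continuous greedy \cite{fns}.

\begin{lem}\label{lem:families}
For each of these triples, the following guarantee, where $\vec x=\vec z_1$, is increasing and admissible:
\begin{align*}
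\Phi={}&(A-\beta)\mu(\vec x)+\beta\mu(\vec b)\\
&-\kappa c(\vec x)-\beta c(\vec b)-(1-\beta-\kappa)c(\vec 0).
\end{align*}
\end{lem}
\begin{proof}
It is increasing because $A\geq\beta\geq0$. Take a balanced model. Write $\rho_j=\rho_{j1}$, and write the benefit as $G(\vec a,\vec a')$, with one argument for each part. Let $g(\vec y)=G(\vec y,\vec y)$, $B=G(\vec 1,\vec 0)$ and $B'=G(\vec 1,\vec 1)$. Put
\[
y_j=\min\{1,\beta+\kappa\rho_j\}.
\]
By balance, the cost is a non-decreasing affine function of the class averages, which equal $\vec 0$, $(\rho_j)_j$ and $\vec 1$ at the three reference points. So the cost at $\hat{\vec y}$ is at most the amount subtracted in $\Phi$. It remains to show that
\begin{equation}\label{eq:benefit}
g(\vec y)\geq AB+\beta(B'-B).
\end{equation}

For (\ref{eq:fam1}), let $\tau$ vary, and put $\ell=\beta+\dot\beta=\beta+\theta^2\kappa$. We have $0\leq\ell\leq\beta+\theta\kappa=1-e^{-\theta\tau}$. While $y_j<1$, differentiation gives $\dot y_j=\rho_j(1-y_j)+\kappa(\rho_j-\theta)^2$. Also $\ell-y_j=\kappa(\theta^2-\rho_j)$, and
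\[
(\rho_j-\theta)^2-(1-\rho_j)(\theta^2-\rho_j)=\rho_j(1-\theta)^2\geq0 .
\]
Hence $\dot y_j\geq\rho_j(1-y_j)+(1-\rho_j)(\ell-y_j)^+$. Once $y_j$ reaches $1$ it stays there, and both sides vanish. The function $G$ is monotone, balanced, and concave along non-negative directions. Except at finitely many $\tau$, we obtain
\begin{align*}
\tfrac{d}{d\tau}g(\vec y)&\geq\big\langle\nabla G(\vec y,\vec y),\,(\vec 1-\vec y,(\ell\vec 1-\vec y)^+)\big\rangle\\
&\geq G(\vec 1,\vec y\vee\ell\vec 1)-g(\vec y)\\
&\geq B+\ell(B'-B)-g(\vec y).
\end{align*}
The right side of (\ref{eq:benefit}) solves the corresponding differential equation and starts at $0\leq g(\vec 0)$. This proves (\ref{eq:benefit}).

For (\ref{eq:fam2}), we have $y_j=p^2+\kappa\rho_j$. For $\tau\in[0,1]$, let $\vec l=\tau\vec y$ and $\vec u=\vec 1-\tau(\vec 1-\vec y)$, and define
\[
H(\tau)=\kappa G(\vec u,\vec l)+(1-p)^2g(\vec l)+p^2g(\vec u).
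\]
Since $\vec l\preceq\vec u$, diminishing returns and balance give $\partial_{j1}G(\vec u,\vec l)\leq\rho_j\partial_jg(\vec l)$ and $\partial_{j2}G(\vec u,\vec l)\geq(1-\rho_j)\partial_jg(\vec u)$. Both $(1-p)^2y_j-\kappa\rho_j(1-y_j)$ and $p^2(1-y_j)-\kappa(1-\rho_j)y_j$ equal $(y_j-p)^2$. Therefore
\[
H'(\tau)\geq\sum\nolimits_j(y_j-p)^2\big(\partial_jg(\vec l)-\partial_jg(\vec u)\big)\geq0 .
\]
Thus $g(\vec y)=H(1)\geq H(0)\geq\kappa B+p^2B'$, which is (\ref{eq:benefit}).
\end{proof}

\subsection{The Optimal Profit Bound}
The \emph{parameters} of a vector $\vec x$ are $P=f(\vec x)$, $C=c(\vec x)$ and $\Delta=f(\vec x)-f(\vec b)$. Recall $\Pi$ and $K$ from (\ref{eq:Pi}).

\begin{thm}\label{thm:profit}
Consider $f=\mu-c$, where $\mu$ is non-negative, non-decreasing and dr-submodular, and $c(\vec x)=\sum_ic_i\vec x(i)$ with $c_i\geq0$. Let $M=\max\{\mu(\vec b),c(\vec b)\}$, and fix $\varepsilon\in(0,1)$.
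\begin{enumerate}
\item With $O(d)$ queries in $O(1)$ rounds, one can find $\vec x^\circ$ such that $\E[f(\vec x^\circ)]\geq\Pi(P,C,\Delta)-\varepsilon M$ for every vector whose parameters are positive.
\item Fix any $P,C,\Delta>0$ and an algorithm making $2^{o(d)}$ queries. For large $d$, its expected profit is at most $\Pi(P,C,\Delta)+\varepsilon$ on some instance in which $\mu(\vec 0)=0$, $\max f\leq P+\varepsilon$, and some vector has parameters within $\varepsilon$ of $(P,C,\Delta)$.
\end{enumerate}
\end{thm}
\begin{proof}
1) Scale so that $M=1$. In terms of the parameters, the guarantee of Lemma \ref{lem:families} is
\[
\Phi=A(P+C)-\beta(C+\Delta)-\kappa C .
\]
If $\Delta\leq C$, use (\ref{eq:fam2}) with $p=P/(P+\Delta)$. This gives $\Phi=P^2/(P+\Delta)=\Pi$. If $\Delta>C$, use (\ref{eq:fam1}) with $\theta=C/(C+\Delta)$, so that
\[
\Phi=(1-e^{-\tau})(P+C)-(1-e^{-\theta\tau})(C+\Delta).
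\]
When $e^{(1-\theta)\tau}=1+P/C$, this equals $P-\Delta+\Delta e^{-\theta\tau}=\Pi$. Capping $\tau$ at $\ln(2/\varepsilon)$ loses at most $\varepsilon/2$, because $P+C\leq1$. With this cap, all the guarantees have a common Lipschitz constant that depends only on $\varepsilon$. Theorem \ref{thm:fast} attains them simultaneously with error $\varepsilon/2$.

2) Let $m=\Delta/K\geq1$. Take one class with densities $1/(1+m)$ and $m/(1+m)$, and define
\begin{align*}
G_1&=(P+K)\big[1-(1-a_1)(1-a_2)^m\big]\\
&\qquad+(C-K)(a_1+a_2),\\
G_2&=K(a_1+ma_2)+(C-K)(a_1+a_2).
\end{align*}
The term with $C-K$ is non-zero only if $m=1$. On the diagonal, the two partial derivatives of each function are thus in the ratio $1:m$, so the defects vanish. The function $G_1$ is monotone and has non-positive second derivatives where $a_2<1$.

The point $(1,0)$ has profit $P$ and cost $C$, and the point $(1,1)$ has profit $P-\Delta$. The bracket is at most $\min\{1,a_1+ma_2\}$, so no point has profit above $P$. On the diagonal, the profit is
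\[
(P+K)\big(1-(1-y)^{m+1}\big)-(K+\Delta)y .
\]
This concave function is largest when $(1-y)^m=K/(P+K)$, where it equals $P-\Delta y=\Pi$.

Replacing $\vec a$ by $(1-\sigma)\vec a$ makes the functions $C^2$ on the closed square, preserves balance, and changes them by an amount that tends to $0$ with $\sigma$. Scale them into $[-1,1]$, apply Lemma \ref{lem:hide} with a small enough error, and scale back. The values $\mu(\vec 0)$ and $c(\vec 0)$ of the resulting instance are arbitrarily small, and subtracting them completes the proof.
\end{proof}

The function $K\ln(1+P/K)$ increases with $K$, and $\Delta(1-e^{-x/\Delta})<x$ for $x>0$. Hence $\Pi$ is always larger than the bound $P-C\ln(1+P/C)$ of \cite{jin}. It equals the weighted double greedy bound $P^2/(P+\Delta)$ when $\Delta\leq C$, and is larger otherwise. For example, let the optimum have parameters proportional to $(2,1,3)$, so that $f(\vec b)<0$ and the endpoint condition of \cite{gw} fails on $[\vec 0,\vec b]$ when $f(\vec 0)=0$. Then (\ref{eq:dg}) gives $0.375P$, weighted double greedy gives $0.4P$, and \cite{jin} gives about $0.451P$, while $\Pi\approx0.540P$.

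\subsection{Social Networks}
In CPM-MS the exact value of $\mu$ is not available. As in \cite{cwy,gw}, draw a collection $\mathcal R$ of independent reverse reachable sets. Each is the set of users who reach a uniformly random user in a random realization of the triggering model. Then
\[
\hat\mu(\vec x)=\frac{n}{|\mathcal R|}\sum_{R\in\mathcal R}\Big(1-\prod_{u\in R}(1-h_u(\vec x))\Big)
\]
is an unbiased estimator of $\mu(\vec x)$, and it is monotone and dr-submodular. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}(\sum_i\ln(\vec b(i)+1)+\ln(1/\varepsilon)))$ sets give $|\hat\mu-\mu|\leq\varepsilon n$ on the whole box, with probability at least $1-\varepsilon$.

In Lemma \ref{lem:families}, the coefficients of $\mu$ are non-negative and sum to at most $1$. Running Algorithm \ref{alg:ref} on $\hat\mu-c$ therefore gives expected profit at least
\[
\Pi(P,C,\Delta)-O(\varepsilon)\max\{n,c(\vec b)\}
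\]
in polynomial time for fixed $\varepsilon$, whatever the sign of $f(\vec b)$. The lower bound carries over when the strategy functions are given by oracles. It suffices to take a network without edges in which every $h_u$ is the hard benefit function, scaled into $[0,1]$. This does not exclude better bounds for particular explicit strategy functions.

\section{Conclusion}
We characterized the continuous guarantees that value queries can attain, up to additive error, in unconstrained dr-submodular optimization. A guarantee needs exponentially many queries if a balanced model violates it, and polynomially many otherwise. For UDSM and increasing guarantees, iterative refinement needs only linearly many queries for each fixed error, and it yields the optimal profit bound (\ref{eq:Pi}). Two questions remain open. One is whether Theorem \ref{thm:upper} can be achieved in polynomial time for guarantees that are not increasing. The other is whether iterative refinement has a variant with a practical dependence on the error.

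\end{document}
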